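# The Critical Bandwidth of the Fully Distributed Sequential Hypothesis Test over Failing Links

Claude

*Autonomous unpublished manuscript*

## Abstract

An order-2 asymptotically optimal distributed test trails the centralized sequential probability ratio test by a constant, but this constant can grow with the network. We determine the exponent of the message length needed to keep it small when links fail.

In our model, $K$ sensors observe independent data streams and broadcast $B$-bit messages. Links fail independently with known probabilities, and the sensors share a random seed. The log-likelihood ratios are sub-Gaussian, each sensor contributes at most one nat of Kullback–Leibler divergence per sample, and the total is $I\ge1$.

The critical message length is $B\approx I$. If $B$ exceeds $I$ by a suitable factor $K^{o(1)}$, then every network with flooding time $K^{o(1)}$ admits a test whose delay gap is $K^{o(1)}$ at all sensors. If $B$ is well below $I$, there are networks with flooding time $O(\log K)$ on which every test has a gap of order at least $(I/B)^{1/2}$ with one message-passing per sample, and $(I/B)^{1/3}$ with any fixed number. At a fixed signal strength, the nearly linear message length of sample dissemination is therefore necessary in the worst case.

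## I. Introduction

The sequential probability ratio test (SPRT) minimizes the expected sample size under both hypotheses for given error probabilities [2]. A network without a fusion center cannot run it directly, because new samples arrive while older ones are still in transit. The resulting extra delay measures the cost of being distributed.

For a fixed network, it is natural to ask whether this delay stays bounded as the error probabilities vanish. For a large network, its size matters too. Consider vehicles that pass roadside units at unpredictable times. If each vehicle reports to one assigned unit, its evidence arrives late. If every unit forwards every indexed sample it hears, the messages become long. If the units add up what they hear, some evidence may be counted twice, which invalidates the error guarantee. This paper shows when this conflict can be avoided.

### A. Overview

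Li and Wang [1] proved order-2 asymptotic optimality on a fixed graph for two schemes. Sample dissemination relays indexed samples with the least possible latency, but its messages grow with the network. The consensus scheme, studied earlier for Gaussian samples in [3], sends one real number. Quantization and link failures are among the open directions listed in [1]. Quantized exchange on a fixed graph was taken up in [4], and one-bit transmission to a fusion center is treated in [5]. With unrestricted messages, Carpentiero et al. [6] identify the unavoidable delay of a fixed-sample-size decision as a weighted mean of graph distances.

For random links, Bajović et al. [7] find a phase transition in the error exponent of running consensus. Their result concerns one algorithm with real-valued messages. In distributed computation, gossip averaging runs at a rate set by a spectral gap [8]. Duplicate-insensitive sketches estimate a sum to relative error $\epsilon$ in about $\epsilon^{-2}$ flooding times [9]. Lower bounds for aggregation are known for directed networks of unknown topology [10], for crashing nodes [11], and for deterministic multiparty counting [12]. None of these results bounds the delay of all sequential tests on a known random network.

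### B. Contributions

The following results hold under Condition 1 of Section II.

- We prove a converse for arbitrary interactive, randomized tests with $B$-bit broadcasts. On certain networks with logarithmic flooding time, the delay gap is at least a power of $I/B$ (Theorem 1).
- We construct a test for every network. If the flooding time is $K^{o(1)}$, it has gap $K^{o(1)}$ and uses $IK^{o(1)}$ bits per message (Theorem 2).
- These bounds identify the critical exponent of the message length (Corollary 1). It is set by the rate at which the whole network gathers evidence. With reliable links, $O(\log K)$ bits suffice at every such rate (Proposition 2).

Section II states the problem. Sections III and IV prove the two theorems. Section V treats Gaussian and Laplacian samples, and Section VI concludes.

## II. Problem Statement and Background

Let $\mathcal N$ be a set of $K\ge2$ sensors. Under $\mathcal H_i$, $i=0,1$, sensor $k$ observes i.i.d. samples with density $f_i^{(k)}$, independently of the other sensors. Denote its log-likelihood ratio (LLR) in slot $n$ by $s_n^{(k)}$, and set
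$$S_n^{(k)}\triangleq\sum_{j\le n}s_j^{(k)},\qquad S_n\triangleq\sum_kS_n^{(k)} .$$
Let $\mathcal D_i^{(k)}\triangleq|\mathbb E_is_1^{(k)}|$ be the Kullback–Leibler divergences (KLDs), assumed finite. Define
$$\mathcal D^{(k)}\triangleq\min_i\mathcal D_i^{(k)},\qquad I\triangleq\sum_k\mathcal D^{(k)},\qquad I_i\triangleq\sum_k\mathcal D^{(k)}_i .$$

**Condition 1.** We have $I\ge1$ and $\mathcal D^{(k)}\le1$ for all $k$. For a constant $\kappa$ and all $i$, $k$ and real $\lambda$,
$$\mathbb E_i\exp\big(\lambda(s_1^{(k)}-\mathbb E_is_1^{(k)})\big)\le\exp\big(\kappa\mathcal D^{(k)}\lambda^2\big).$$

Taking $\lambda=\pm1$ gives $\mathcal D_i^{(k)}\le\kappa\mathcal D^{(k)}$, so $I\le I_i\le\kappa I$. Each LLR has variance at most $2\kappa\mathcal D^{(k)}$. Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and, in Section III, on the number $q$ defined next.

In each slot, the link $\{u,v\}$ is up with probability $p_{uv}$, independently over links and slots and independently of the samples. It works in both directions for that slot. After sampling, the sensors perform $q$ rounds of message-passing. In a round, each sensor broadcasts one $B$-bit word, where silence counts as a word. The word and the sender's identity reach all sensors joined to it by a link that is up. Link states are learned only through these receptions. The sensors know the densities and the probabilities $p_{uv}$, and they share a random seed.

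The *flooding time* $d$ is the largest, over pairs of sensors, of the expected time for a message to travel from one to the other when every informed sensor repeats it once per slot. We assume $d<\infty$.

Sensor $k$ stops at time $\mathsf T^{(k)}$ with decision $D^{(k)}$, based on its own samples and received words. As in [1], it continues to sample and communicate afterwards. We require
$$\mathbb P_0(D^{(k)}=1)\le\alpha,\qquad\mathbb P_1(D^{(k)}=0)\le\alpha\qquad\text{for all }k.\tag{1}$$

**Definition 1.** The optimal *delay gap* is
$$\Gamma\triangleq\inf\ \limsup_{\alpha\to0}\ \max_{k,i}\left(\mathbb E_i\mathsf T^{(k)}-\frac{\log(1/\alpha)}{I_i}\right),$$
where the infimum is over families of tests satisfying (1).

We use Lorden's inequalities [13]. For a random walk with i.i.d. increments $X$ of positive mean, the overshoot $O$ over any nonnegative level satisfies
$$\mathbb EO\le\frac{\mathbb EX^2}{\mathbb EX},\qquad\mathbb EO^2\le\frac{4\,\mathbb E|X|^3}{3\,\mathbb EX}.\tag{2}$$

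**Proposition 1.** The optimal centralized test has expected stopping time $\log(1/\alpha)/I_i+O(1)$, with a constant depending only on $\kappa$. With unrestricted messages, $\Gamma\le Cd\log K$.

*Proof.* The first claim follows from Wald's lower bound, Wald's identity and (2). For the second, flood all samples and let each sensor replay the centralized test. A flood reaches a given sensor within $\lceil2d\rceil$ slots with probability at least $1/2$. By a union bound, all $K$ streams arrive with expected lag $O(d\log K)$, independently of the samples. ∎

Thus $\Gamma$ is, up to $O(1)$, the best constant in the order-2 optimality of [1].

## III. Delay Gap below the Critical Bandwidth

Set $\gamma=1/2$ if $q=1$, and $\gamma=1/3$ if $q\ge2$.

**Theorem 1.** Suppose Condition 1 holds, and fix $q$. For every integer $t$ with $C\le t\le c(I/B)^\gamma$, there is a network on the $K$ sensors with $d\le C\log K$ and a sensor $o$ such that every test satisfying (1) with $\alpha\le e^{-I_1t}$ has
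$$\mathbb E_1\mathsf T^{(o)}\ge\frac{\log(1/\alpha)}{I_1}+\frac t{10}.\tag{3}$$
In particular, $\Gamma\ge t/10$.

We first build the network. Put
$$a=\frac1{2000\kappa},\quad\delta=\frac at,\quad r=\Big\lceil\frac t{\log t}\Big\rceil,\quad H=(r+1)qBt+1,\quad m=\Big\lceil\frac{H+3}a\Big\rceil .$$
The upper bound on $t$ ensures that $m\le I/2$, and that $m(rq+1)\le I/2$ when $q\ge2$.

Join $o$ to $r$ *gateways* by reliable links, and call these $r+1$ sensors the *backbone*. Sort the other sensors by $\mathcal D^{(k)}$ and deal them cyclically into $m$ *clusters*. Each cluster has total KLD at most $I/m+1\le2I/m$. The backbone has total KLD at most $r+1\le aI$. Links inside a cluster are reliable, and are arranged as follows.

- If $q=1$, the cluster is a star. Its center has a link of probability $\delta$ to every gateway.
- If $q\ge2$, the center carries $r$ paths of $q$ sensors each, and the remaining sensors are attached to the center. The end of the $g$th path has a link of probability $\delta$ to gateway $g$. There are enough sensors because $I\le K$.

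In each slot, a cluster is joined to some gateway with probability at least $r\delta/2\ge a/(2\log t)$. Hence $d\le C\log K$.

Theorem 1 follows from two lemmas. The first shows that $o$ can verify only a small part of the evidence gathered in $t$ slots. Let $\mathcal F_n$ contain the seed and all samples and link states up to slot $n$.

**Lemma 1.** Fix a history up to slot $n$. Let $A$ be an event determined by this history and by what $o$ observes in the next $t$ slots. Then
$$\mathbb P_1(A\mid\mathcal F_n)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P_0(A\mid\mathcal F_n)\ge e^{-It/40}.$$

*Proof.* All probabilities are conditional on the history.

*Step 1: fixing the transcript.* Consider a cluster or the backbone. Let $J$ be its total KLD and $X$ its LLR over the $t$ slots. Then $\mathbb E_1X\le\kappa Jt$ and $\operatorname{Var}_1X\le2\kappa Jt$. The inequality $(x-y)^+\le x^2/(4y)$ gives $\mathbb E_1(X-2\kappa Jt)^+\le1/2$.

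Let $U$ be the event that these $m+1$ positive parts sum to at most $4m$. Then $\mathbb P_1(U)\ge3/4$. On $U$, the backbone together with any collection of at most $3am$ clusters has LLR at most
$$14\kappa aIt+4m.\tag{4}$$

Let $\Pi$ consist of all words sent by the backbone in the $t$ slots, followed by the indicator of $A$. It has $H$ bits. Hence some value $\pi$ with last bit $1$ satisfies
$$\mathbb P_1(\Pi=\pi,\ U)\ge2^{-H-2}.\tag{5}$$

Run every cluster as if the gateways were sending the words in $\pi$. For a backbone sensor $g$, let $F_g$ be the condition that it produces its own part of $\pi$ when it receives the other backbone words from $\pi$ and the cluster words from this run. Induction over the rounds shows that $\Pi=\pi$ exactly when all $F_g$ hold.

The network has the following property.

> (∗) If a cluster has no gateway link up after slot $j$, then the state of its link to gateway $g$ in slot $j$ affects no condition other than $F_g$.

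For $q=1$, the center chooses its word before it receives anything in that slot. For $q\ge2$, the ends of different paths are $2q$ hops apart and cannot influence each other within a slot.

*Step 2: silencing most clusters.* A *cell* is the set of $r$ gateway links of one cluster in one slot. A *plan* labels every cell as *random*, *off* or *free*. Links in random cells take their actual states, and links in off cells are down. For a plan $\mathcal P$, let $E_{\mathcal P}$ be the event that some choice of states for the links in free cells makes all $F_g$ true.

Start with all cells random, so that $E_{\mathcal P}=\{\Pi=\pi\}$. Treat the clusters one at a time, each from its last slot backwards. With probability $\delta$, label the current cell free and move to the next cluster. Otherwise label it off and move to the preceding slot.

We claim that no such step decreases the expectation of $\mathbf 1_{E_{\mathcal P}}$. Fix the samples and all random cells except the current one. Property (∗) applies to the current cell and to all free cells, so the gateways impose separate requirements. Each gateway $g$ has a set $A_g\subseteq\{\text{down},\text{up}\}$ of states of its current link for which $F_g$ can be met. There are three cases.

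1. If $F_o$ fails or some $A_g$ is empty, the event fails under every label.
2. Otherwise, if every $A_g$ contains "down", the event holds under both new labels.
3. In the remaining case, some $A_g$ equals $\{\text{up}\}$. The random cell then succeeds with probability at most $\delta$. The free cell succeeds surely and is chosen with probability $\delta$.

This proves the claim. By (5), the mean of $\mathbb P_1(E_{\mathcal P}\cap U)$ over the final plan is at least $2^{-H-2}$.

Call a cluster *active* if it has a free cell. Clusters are active independently, each with probability at most $\delta t=a$. More than $3am$ are active with probability at most $e^{(e-1)am-3am}\le2^{-H-3}$. So some plan with at most $3am$ active clusters satisfies
$$\mathbb P_1(E_{\mathcal P}\cap U)\ge2^{-H-3}.$$

*Step 3: changing the hypothesis.* All cells of an inactive cluster are off, so $E_{\mathcal P}$ does not depend on its samples. A change of measure for the other sensors and (4) give
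$$\mathbb P_0(E_{\mathcal P})\ge2^{-H-3}e^{-14\kappa aIt-4m}.$$
The event $E_{\mathcal P}$ is independent of the actual link states in the off and free cells. These states take the required values with probability at least $\delta^{3amr}(1-\delta)^{mrt}$. Now $r\le\min\{t,2t/\log t\}$, $\log(1/\delta)\le2\log t$ and $H+3\le m\le I$. Therefore
$$-\log\mathbb P_0(A)\le-\log\mathbb P_0(\Pi=\pi)\le5I+(14\kappa+12+2)aIt\le It/40$$
for $t\ge C$. ∎

**Lemma 2.** If the conclusion of Lemma 1 holds for every history, then (3) holds.

*Proof.* Write $\mathsf T,D$ for the stopping time and decision of $o$. Put $b=\log(1/\alpha)$ and $\Delta=I_1t/10$, and suppose that (3) fails. Let $\sigma$ be the first slot with $S_\sigma\ge b-\Delta$.

A change of measure and (1) give, for every $x$,
$$\mathbb P_1(D=1,S_{\mathsf T}\le x)\le\alpha e^x,\qquad\mathbb P_1(D=0,S_{\mathsf T}\le x)\le\min\{\alpha,e^x\}.\tag{6}$$
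Integrating over $x\le b-\Delta$ yields $\mathbb E_1(b-\Delta-S_{\mathsf T})^+\le1+\alpha(2b+1)\le3$. Applying Wald's identity and (2) from time $\mathsf T$ shows that $\mathbb E_1(\sigma-\mathsf T)^+\le C$. Since $\mathbb E_1\sigma\ge(b-\Delta)/I_1$,
$$\mathbb E_1(\mathsf T-\sigma)^+=\mathbb E_1\mathsf T-\mathbb E_1\sigma+\mathbb E_1(\sigma-\mathsf T)^+\le t/5+C\le t/4 .$$

Let $A=\{\sigma<\mathsf T\le\sigma+t,\ D=1\}$ and $V=\{S_\sigma\le b-\Delta/2\}$. By (2), $\mathbb P_1(V^c)\le C/t$. By (6), $\mathbb P_1(V,\mathsf T\le\sigma,D=1)\le e^{-\Delta/2}$. Hence
$$\mathbb P_1(A\cap V)\ge1-\tfrac14-\alpha-C/t-e^{-\Delta/2}\ge\tfrac23 .$$
It follows that $V'=V\cap\{\mathbb P_1(A\mid\mathcal F_\sigma)\ge1/2\}$ has $\mathbb P_1$-probability at least $1/3$. Lemma 1 now gives
$$\alpha\ge\mathbb P_0(A)\ge\mathbb E_1\big[e^{-S_\sigma}e^{-It/40};V'\big]\ge\tfrac13\,\alpha\,e^{It/20-It/40}>\alpha,$$
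a contradiction. ∎

**Remark 1.** Fixing a transcript is the usual rectangle argument of communication complexity, used for counting problems in [12]. Replacing one random cell at a time is in the spirit of McDiarmid's coupling [14]. Working backwards in time is what allows the clusters to use acknowledgments and arbitrary feedback.

## IV. Distributed Sequential Test via Verified Summation

Let $\Lambda=\lceil C_0d\log K\rceil$, where $C_0$ is a large constant depending on $\kappa$. Define
$$\tau\triangleq\min_{h\in\mathbb N^+}K^{1/h}\Lambda^h\le\Lambda\exp\big(2\sqrt{\log K\,\log\Lambda}\big).$$

**Theorem 2.** Suppose Condition 1 holds. On every network, and already with $q=1$,
$$B\ge I\tau^C\quad\Longrightarrow\quad\Gamma\le\tau^C .$$

Since $d=K^{o(1)}$ implies $\tau=K^{o(1)}$, the two theorems give the threshold.

**Corollary 1.** Suppose Condition 1 holds with $\kappa$ and $q$ fixed. Let $K\to\infty$ with $I=K^{x+o(1)}$ and $B=K^{y+o(1)}$.

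1. If $y>x$, then $\Gamma\le K^{o(1)}$ on every sequence of networks with $d=K^{o(1)}$.
2. If $y<x$, then $\Gamma\ge K^{\gamma(x-y)-o(1)}$ on some sequence of networks with $d=O(\log K)$.

One sensor $o$, the *root*, will run the test and flood its decision. It obtains old evidence by a slow exact procedure. It obtains recent evidence by a fast linear procedure whose output it verifies.

Below, $h$ attains the minimum that defines $\tau$, so $\tau\le K\Lambda$ and $h\le\Lambda$. The constants $C$ do not depend on $C_0$. We take $C_0$ so large that each quantity $(K\Lambda)^C$ that occurs is at most $e^{\Lambda/20}$, and that a flood of $\Lambda$ slots misses a given sensor with probability at most $1/(8K)$.

### A. Fast Summation

This subsection supplies an auxiliary tool. It adapts multilevel elimination [15] and iterative refinement to random links. A multiscale gossip scheme for geometric graphs appears in [16]. Put $\rho=\lceil K^{1/h}\rceil$ and $\mu_*=1/(16h\Lambda^2\rho)$.

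**Lemma 3.** There are sets $\mathcal N=Y_0\supseteq\dots\supseteq Y_h=\{o\}$ and symmetric matrices $(p_{uv})\ge\Theta_0\ge\dots\ge\Theta_{h-1}\ge0$, ordered entrywise, with the following properties.

1. $\Theta_j$ is a nonnegative combination of adjacency matrices of paths that have at most $\Lambda$ edges and end in $Y_{j+1}$.
2. $\Theta_j\mathbf 1\ge\mu_*$ on $Z_j\triangleq Y_j\setminus Y_{j+1}$.

*Proof.* Consider the links that are up at least once in $\Lambda$ slots. Splitting these slots into windows of length $\lceil2d\rceil$ shows that, with probability at least $1/2$, every sensor is within $\Lambda/2$ such links of $o$. Condition on this event and take a breadth-first tree $\mathcal T$. Its paths have at most $\Lambda$ edges, and $\mathbb P(\{u,v\}\in\mathcal T)\le2\Lambda p_{uv}$.

Given $Y_j$, group the points of $Y_j\setminus\{o\}$ from the leaves of $\mathcal T$ upwards, with $s=2\Lambda\rho$. Each vertex merges, one by one, the bundles passed up by its children and itself if it is such a point. It closes a group whenever the size reaches $s$, and passes up the remainder. The remainder at $o$ is the last group. Groups have fewer than $2s$ points, and each edge carries a bundle of at most one group.

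Retain each point of $Y_j\setminus\{o\}$ with probability $1/(2\rho)$. A closed group is missed with probability at most $e^{-\Lambda}$. By Markov's inequality, some fixed retained set has at most $|Y_j\setminus\{o\}|/\rho$ points and meets all closed groups of $\mathcal T$ with probability at least $1/2$. Add $o$ to this set to obtain $Y_{j+1}$. After $h$ steps, only $o$ remains.

For each tree whose closed groups are all met, join every $y\in Z_j$ to $Y_{j+1}$ along the edges of its group. Give this path weight $2\mu_*$ times the probability of the tree. The paths from $y$ have total weight at least $\mu_*$. The total weight on an edge is at most $2\mu_*\cdot2s\cdot2\Lambda p_{uv}=p_{uv}/h$. Let $\Theta_j$ be the sum of the weighted paths of levels $j,\dots,h-1$. ∎

**Lemma 4.** There is an integer $\tau_0\le\tau^C$ with the following property. For every $n$, a linear scheme lasting $n\tau_0$ slots, in which each sensor broadcasts one real number per slot, turns inputs $x_k$ into $\sum_ka_kx_k$ at the root. The coefficients depend only on the link states, and $\mathbb E(a_k-1)^2\le4^{-n}$.

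*Proof.* *Step 1: the mean scheme.* All matrices are $K\times K$. Put $L=4\Lambda^4$, let $\Phi_0$ be the identity, and define
$$A_j=\Phi_j^T\Theta_j\Phi_j,\qquad\mu_j=\Phi_j^T\Theta_j\mathbf 1,\qquad\Phi_{j+1}=\Phi_jP_j^L\operatorname{diag}(\mathbf 1_{Y_{j+1}}).\tag{7}$$
Here row $y$ of $P_j$ is $A_j(y,\cdot)/\mu_j(y)$ for $y\in Z_j$, the identity row for $y\in Y_{j+1}$, and zero otherwise. By induction, $\Phi_j$ is substochastic, its nonzero columns lie in $Y_j$, and $\Phi_j(y,y)=1$ on $Y_j$. Hence $\mu_j\ge\mu_*$ on $Z_j$.

Let $f$ be supported on $Z_j$. Draw independent points $X_v\sim\Phi_j(v,\cdot)$, and set $f(X_v)=0$ on the missing mass. Summing over unordered pairs,
$$f^T(\operatorname{diag}\mu_j-A_j)f=\sum_{\{u,v\}}\Theta_j(u,v)\,\mathbb E\big(f(X_u)-f(X_v)\big)^2,$$
$$f^T(\operatorname{diag}\mu_j)f=\sum_{\{u,v\}}\Theta_j(u,v)\,\mathbb E\big(f(X_u)^2+f(X_v)^2\big).$$
At the end $v$ of each path in Lemma 3, $f(X_v)=0$. The Cauchy–Schwarz inequality along the paths shows that the second expression is at most $2\Lambda^2$ times the first.

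The restriction of $P_j$ to $Z_j$ is nonnegative and self-adjoint in $\ell^2(\mu_j)$, so its norm is at most $1-1/(2\Lambda^2)$. The total mass of $\mu_j$ is at most $K^2$. The chain $P_j$ therefore stays in $Z_j$ for $L$ steps with probability at most $K\mu_*^{-1/2}e^{-2\Lambda^2}\le e^{-\Lambda^2}$.

Let $\epsilon_j$ be the largest missing row mass of $\Phi_j$. A step of $P_j$ from $Y_j$ loses mass at most $\epsilon_j$, so $\epsilon_{j+1}\le(L+1)\epsilon_j+e^{-\Lambda^2}$. As $\epsilon_0=0$ and $h\le\Lambda$,
$$\Phi_h(k,o)\ge1/2\quad\text{for all }k.\tag{8}$$

*Step 2: the random scheme.* In a *link operation*, each sensor repeats one number for $2R$ slots, with $R$ chosen below. Direction $u\to v$ uses the first $R$ slots if $u<v$, and the last $R$ otherwise. The receiver weights each reception by $\Theta_j(u,v)/(Rp_{uv})$. This multiplies the row vector of sensor values by a matrix $\hat\Theta_j$ with independent entries and mean $\Theta_j$.

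Expand (7) fully, and replace every occurrence of any $\Theta_j$ by an independent $\hat\Theta_j$, keeping the vectors $\mu_j$ fixed. This defines $\hat A_j,\hat P_j,\hat\Phi_j$ with means $A_j,P_j,\Phi_j$. Since $\hat\Theta_j^T$ has the law of $\hat\Theta_j$, these matrices and their transposes can be applied by link operations and local arithmetic. The number $N_j$ of link operations in $\hat\Phi_j$ satisfies
$$N_0=0,\qquad N_{j+1}=N_j+L(2N_j+1),$$
so $2N_j+1=(2L+1)^j$.

Define the *noise* $\eta(M)$ of a nonnegative random matrix as the least $\eta\ge0$ such that
$$\operatorname{Var}(x^TMf)\le\eta\,\mu_*\,(x^2)^T(\mathbb EM)f^2\qquad\text{for all }x,f,$$
where squares are taken entrywise. Noise is unchanged by transposition and is not increased by zeroing columns. Since $\Theta_j\le(p_{uv})$, we have $\eta(\hat\Theta_j)\le\eta_0\triangleq1/(R\mu_*)$.

Suppose $M$ is independent of $\hat P_j$, and the column sums of $\mathbb EM$ are at most $\mu_j$ on $Z_j$. We claim that
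$$1+\eta(M\hat P_j)\le\big(1+\eta(M)\big)\big(1+\eta(\hat A_j)\big).\tag{9}$$
Write $\Sigma=\mu_*(x^2)^T(\mathbb EM)P_jf^2$. Jensen's inequality and $\mu_j\ge\mu_*$ give
$$\mathbb E(\hat P_jf)^2\le\big(1+\eta(\hat A_j)\big)P_jf^2 .$$
So the mean conditional variance of $x^TM\hat P_jf$ given $\hat P_j$ is at most $\eta(M)(1+\eta(\hat A_j))\Sigma$.

The random part of the conditional mean is $z^T\hat A_jf$, where $z=(\mathbb EM)^Tx/\mu_j$ on $Z_j$ and $z=0$ elsewhere. By Cauchy–Schwarz, $z^2\le(\mathbb EM)^Tx^2/\mu_j$ on $Z_j$. This part thus has variance at most $\eta(\hat A_j)\Sigma$, which proves (9). The column condition also holds for $M\hat P_j$, because the column sums of $A_j$ are at most $\mu_j$.

Call $M$ *$j$-admissible* if, for every $i<j$, the column sums of $(\mathbb EM)\Phi_i$ are at most $\mu_i$ on $Z_i$. We show by induction that, for such $M$ independent of $\hat\Phi_j$,
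$$1+\eta(M\hat\Phi_j)\le\big(1+\eta(M)\big)(1+\eta_0)^{N_j}.\tag{10}$$
The case $j=0$ is trivial. A matrix whose mean has column sums at most $\Theta_j\mathbf 1$ is $j$-admissible, because $\Theta_j\le\Theta_i$. This covers both $\hat\Theta_j$ and $(\hat\Theta_j\hat\Phi_j)^T$. Two uses of (10) therefore give $1+\eta(\hat A_j)\le(1+\eta_0)^{2N_j+1}$. Then (10), followed by $L$ uses of (9), gives (10) for $j+1$.

The deterministic matrix $\mu_*e_ke_k^T$ is $h$-admissible. Take $R=\lceil16N_h/\mu_*\rceil$. By (10),
$$\operatorname{Var}\hat\Phi_h(k,o)\le(e^{1/16}-1)\Phi_h(k,o).$$
Let sensor $k$ divide its input by $\Phi_h(k,o)$. By (8), its coefficient at the root then has mean $1$ and variance at most $1/4$. This *run* takes $\tau_0=2RN_h\le\tau^C$ slots.

*Step 3: correcting the error.* Let $y$ be the output of a run. Let $z_{i,u}$ be the number sent by $u$ in the $i$th link operation, whose matrix is $\hat\Theta^{(i)}$. Revealing the operations in order gives
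$$y-\sum_ux_u=\sum_u\sum_{i,v}z_{i,u}\big(\hat\Theta^{(i)}-\mathbb E\hat\Theta^{(i)}\big)(u,v)\,\beta_{i,v}.$$
Here $\beta_{i,v}$ is the deterministic mean gain from the number formed by $v$ in operation $i$ to the output.

Links are bidirectional, so sensor $u$ knows row $u$ of each $\hat\Theta^{(i)}$. It can therefore compute the inner sum, which we call $-r_u$. Then $y+\sum_ur_u=\sum_ux_u$. The rows are independent and the terms are martingale differences, so $\mathbb Er_ur_v=0$ for $u\ne v$, and $\mathbb E\|r\|_2^2=\operatorname{Var}y$.

Run the scheme again on $r$, and so on, adding up the outputs. If a run has a random input $x$ with $\mathbb Ex_ux_v=0$ for $u\neq v$, then its residual has the same property, and $\mathbb E\|r\|_2^2\le\frac14\mathbb E\|x\|_2^2$. Start from $x=e_k$. After $n$ runs,
$$\mathbb E(a_k-1)^2=\mathbb E\Big(\sum_ur_u\Big)^2=\mathbb E\|r\|_2^2\le4^{-n}.\qquad∎$$

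### B. Exact Checkpoints

In a *poll*, the root sends a two-bit request, and each sensor answers with a digit in $\{-1,0,1\}$ and a flag. The root either learns that the poll failed, or learns the sum of all $K$ digits and whether any flag is set. A poll lasts a fixed number $\ell$ of slots. Its success depends only on the links in those slots and has probability at least $1/2$.

**Lemma 5.** Let $Q=J\ell$ for an integer $J\ge C\log(KQ)$. Using polls alone, one can define renewal times, called *checkpoints*, that are multiples of $Q$ and have the following properties.

1. At most $Q$ slots after a checkpoint $n$, the root knows a number $\hat S_n$ with $|\hat S_n-S_n|\le1$.
2. For $x\ge0$, the first checkpoint $\sigma(x)$ at which $S\ge x$ satisfies
$$\mathbb E_1(S_{\sigma(x)}-x)^2\le C(IQ)^2,\qquad\mathbb E_1\sigma(x)^2\le C(x/I+Q)^2.\tag{11}$$

The symmetric statement holds under $\mathcal H_0$.

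*Proof.* Divide time into epochs of $Q$ slots. For each epoch, sensor $k$ stores the increment of $\lfloor KS^{(k)}\rfloor$. The root reads the completed epochs in order, one signed binary digit per successful poll. A flag means that digits remain. A request consists of a new-epoch bit and an alternating bit, and is repeated until the poll succeeds. The increments telescope, so the root recovers $S$ to within $1$ at the end of each epoch it has read.

Let $V_j$ be the number of polls spent on epoch $j$. The pairs formed by the samples of an epoch and its $V_j$ are i.i.d. Each $V_j$ is a sum of geometric variables, one per digit. Hence $\|V_j\|_8\le C\log(KQ)\le J/2$, if the constant in the hypothesis is large enough.

A busy period of this queue contains $N=\min\{j:V_1+\dots+V_j\le jJ\}$ epochs. Declare the end of its last epoch a checkpoint. This gives the first property. The eighth-moment inequality for i.i.d. sums gives $\mathbb P_1(N>j)\le Cj^{-4}$.

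Let $\xi_j$ be the LLR of epoch $j$, and put $X=\sum_{j\le N}\xi_j$. Since $\{N\ge j\}$ is independent of $\xi_j$,
$$\mathbb E_1X\ge I_1Q,\qquad\|X\|_3\le\|\xi_1\|_3\sum_j\mathbb P_1(N\ge j)^{1/3}\le CIQ .$$
The first bound in (11) follows from (2). Wald's identities give $I_1\mathbb E_1\sigma(x)\le x+CIQ$ and $\mathbb E_1(S_{\sigma(x)}-I_1\sigma(x))^2\le2\kappa I\,\mathbb E_1\sigma(x)$. With the first bound, these imply the second. ∎

**Proposition 2.** Suppose Condition 1 holds, and the network has a spanning tree of depth $e$ whose links have probability at least $p$. If $B\ge C\log K$, then $\Gamma\le C(e/p)\log K\log(K/p)$.

*Proof.* Send the request down the tree. Then add the digits, the flags and a count of the answering sensors upwards. Allowing $\lceil\log(4K)/p\rceil$ slots per level makes this a poll. Use Lemma 5 with $J=\lceil C\log(K/p)\rceil$, and stop when $|\hat S|\ge\log(1/\alpha)+1$ at a checkpoint. Flood the decision. The likelihood-ratio maximal inequality gives (1). By (11) and Wald's identity, the gap is $O(Q)$. ∎

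**Remark 2.** With reliable links, Proposition 2 gives gap $O(d\log^2K)$ using $O(\log K)$ bits. On the networks of Theorem 1 it gives $O(t\log^2K)$. So for $B\ge C\log K$, the converse is tight on those networks up to logarithmic factors.

### C. Proof of Theorem 2

Assign the slots cyclically to three *lanes*, which carry polls, fast sums and the final decision. The lanes see independent link states.

In the first lane, the root floods its request, and then the sensors flood their answers in turn. Each flood uses $\Lambda$ slots of the lane. This is a poll with $\ell=3(K+1)\Lambda$. Set
$$M=18\Lambda\tau_0,\qquad Q=M\ell,\qquad G=4\kappa IM,\qquad F=\lceil2(G+\Lambda)\rceil,$$
and apply Lemma 5 with $J=M$.

*Verified sums.* Divide time into blocks of $M$ slots. During each block, the second lane runs Lemma 4 with $n=6\Lambda$ on $F+1$ input vectors at once. They use the same links and hence have the same coefficients $a_k$. The first vector holds the sensors' LLRs for the preceding block, clipped to $[-e^\Lambda,e^\Lambda]$. The others are fresh uniform sign vectors drawn from the seed, as in Freivalds' check [17].

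The scheme has at most $\tau^C$ linear steps, with coefficients at most $\exp(\tau^C)$. Words of $\tau^C$ bits per number therefore keep the rounding error of each output below $e^{-4\Lambda}$, for all link states. Thus $B\ge I\tau^C$ suffices.

Let $X$ be the true LLR of a block and $\hat X$ the corresponding output. The root *accepts* the block if $|\hat X|\le G$ and each sign vector yields its known sum to within $e^{-2\Lambda}/2$. Call the block *accurate* if $|\hat X-X|\le e^{-\Lambda/2}$. Under either hypothesis,
$$\mathbb P_i(\text{accepted, not accurate})\le2e^{-G-\Lambda},\qquad\mathbb P_i(\text{accepted and accurate})\ge1-e^{-\Lambda/2}.\tag{12}$$

To see this, note that clipping has probability at most $2K\exp(2\kappa IM-e^\Lambda)\le e^{-G-\Lambda}$. Without clipping, the block is accurate if $\max_k|a_k-1|\le e^{-2\Lambda}$. If some $|a_k-1|$ is larger, then at most one of the two values of the $k$th sign passes a given check. All $F$ checks then pass with probability at most $2^{-F}\le e^{-G-\Lambda}$. This proves the first bound.

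For the second, Lemma 4 shows that $\sum_k|a_k-1|>e^{-2\Lambda}/4$ has probability at most $4Ke^{-2\Lambda}$. Condition 1 gives $\mathbb P_i(|X|>3\kappa IM)\le2e^{-M}$. Outside these two events and clipping, the block is accepted and accurate.

*Stopping rule.* Put $b=\log(1/\alpha)+4$, $\Delta=I_1Q^3$ and $W=Q^3$. Let $\alpha$ be small enough that $b>\Delta+1$. Let $\sigma$ be the first checkpoint with $\hat S_\sigma\ge b-\Delta$. The root raises an alarm for $\mathcal H_1$ as soon as it knows that one of the following has happened.

1. Some checkpoint has $\hat S\ge b$.
2. For some $j\le W$, the first $j$ blocks after $\sigma$ were accepted, and $\hat S_\sigma+\hat X_1+\dots+\hat X_j\ge b$.

The alarm for $\mathcal H_0$ is symmetric. The root follows the first alarm and floods its decision in the third lane. The other sensors adopt it, with expected extra delay at most $3d+3\le M$.

*Error probabilities.* Under $\mathcal H_0$, the first kind of alarm has probability at most $e^{1-b}$. By (12),
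$$\mathbb E_0\big[e^{\hat X};\text{accepted}\big]\le\exp(e^{-\Lambda/2})+2e^{-\Lambda}\le1+1/W .\tag{13}$$
The blocks after $\sigma$ are independent of one another and of the samples and polls that determine $\sigma$. By the maximal inequality for nonnegative supermartingales, the second kind of alarm has probability at most
$$e^{-b}(1+1/W)^W\,\mathbb E_0\big[e^{S_\sigma+1};\sigma<\infty\big]\le e^{2-b}.$$
The two bounds add up to less than $\alpha$. By symmetry, (1) holds.

*Delay.* Work under $\mathcal H_1$, and let $\mathsf T$ be the stopping time of the root. We have $S_\sigma\ge b-\Delta-1$. Comparing $\sigma$ with $\sigma(b-\Delta+1)$ in (11) shows that $O\triangleq(S_\sigma-b+\Delta)^+$ satisfies $\mathbb E_1O^2\le C(IQ)^2$.

Let $\nu$ be the first block boundary at or after $\sigma$ with $S_\nu\ge b+2$. By (2), its expected overshoot is at most
$$CIM+\mathbb E_1(O-\Delta)^+\le CIM+\mathbb E_1O^2/\Delta\le CIM .$$
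Wald's identity gives $\mathbb E_1\nu\le b/I_1+CM$.

Let $\mathcal G$ be the event that the $W$ blocks after $\sigma$ are accepted and accurate, and that $\nu\le\sigma+WM$. By (12) and Condition 1,
$$\mathbb P_1(\mathcal G^c)\le We^{-\Lambda/2}+e^{-WM/(16\kappa)}\le Q^{-6}.$$

On $\mathcal G$, the root's statistic for time $\nu$ is at least $S_\nu-2\ge b$. It is available by time $\max\{\nu+M,\sigma+Q\}$. The event $\nu<\sigma+Q$ requires either $O>\Delta/2$ or a rise of $\Delta/2$ within the $Q$ slots after $\sigma$. By Markov's inequality, it has probability at most $CIQ/\Delta\le C/Q^2$.

On $\mathcal G^c$, the first kind of alarm still gives $\mathsf T\le\sigma+Q+\sigma'$, where $\sigma'$ has the law of $\sigma(\Delta+2)$. By (11), $\|Q+\sigma'\|_2\le CQ^3$. Combining the two cases,
$$\mathbb E_1\mathsf T\le\mathbb E_1\nu+M+Q\cdot\frac C{Q^2}+CQ^3\,\mathbb P_1(\mathcal G^c)^{1/2}\le\frac{\log(1/\alpha)}{I_1}+CM .$$
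The same argument applies under $\mathcal H_0$. Since $M\le\tau^C$, Theorem 2 follows. ∎

**Remark 3.** The factor $I$ enters the message length only through the checks needed for (13). A wrong block sum can add about $IM$ nats of false evidence, so it must escape detection with probability about $e^{-IM}$. Theorem 1 shows that a different protocol cannot avoid this cost in the worst case. On its networks, short messages compute sums quickly by Lemma 4, yet they cannot support a test with a small gap.

## V. Examples

### A. Gaussian Samples

Let every sensor test $\mathcal N(0,1)$ against $\mathcal N(\theta,1)$. Then $\mathcal D^{(k)}=\theta^2/2$, and Condition 1 holds with $\kappa=1$ for $2/K\le\theta^2\le2$. The critical message length is $K\theta^2$, up to a factor $K^{o(1)}$.

For fixed $\theta$, $q=1$ and polylogarithmic $B$, some networks force a gap of $K^{1/2-o(1)}$ slots. Sample dissemination has gap $O(\log^2K)$ on the same networks. For $\theta$ of order $K^{-1/2}$, messages of $K^{o(1)}$ bits give gap $K^{o(1)}$ on every network with $d=K^{o(1)}$.

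### B. Laplacian Samples

Let every sensor test $\text{Laplace}(0,1)$ against $\text{Laplace}(\theta,1)$, with $\sqrt{3/K}\le\theta\le1$. Then $|s_n^{(k)}|\le\theta$ and $\mathcal D^{(k)}=\theta-1+e^{-\theta}\in[\theta^2/3,\theta^2/2]$. Hoeffding's lemma gives Condition 1 with $\kappa=3/2$. The critical message length is again $K\theta^2$, up to a factor $K^{o(1)}$.

## VI. Conclusions

Under Condition 1, we have found the critical exponent of the message length for fully distributed sequential testing over independently failing links. To keep a subpolynomial gap on all networks with subpolynomial flooding time, a sensor must be able to broadcast about as many bits per slot as the whole network gathers nats. Up to a factor $K^{o(1)}$, this is also enough.

Several questions remain open. Below the threshold, the converse is nearly tight on the networks constructed here, but other networks might force a larger gap. The converse uses the broadcast constraint and does not cover separate messages on each link. The test of Section IV needs the link probabilities, and it would be useful to remove this requirement.
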